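# Error Compensated RDA and the Exact Price of Compression for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensation can remove the compression parameter from the leading term of a convergence rate. Existing stochastic guarantees hold up to constant or logarithmic factors, so they do not tell exactly how much compression is free. We answer this question for $\mu$-strongly convex composite problems with $n$ nodes, dimension $d$ and gradient variance $\sigma^2$. Our method is error compensated regularized dual averaging (RDA) in which the dual average supplies the reference gradient.

With additive noise, known curvature, compressors that are unbiased up to scale and one initial uncompressed message, the method is exactly minimax optimal at every iteration $k$. For smooth losses on a bounded domain, with sub-Gaussian noise, a Hessian at the solution and $O((\log\log k)^3)$ side bits, it attains the uncompressed leading term $\sigma^2/(2\mu nk)$ with any contraction compressors whose parameters satisfy $k\delta_k\to\infty$.

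We also determine the price in bits. Suppose the nodes form groups of $N\ge1$ with a common data distribution. To keep the worst-case regret within a factor $1+a$ of the uncompressed optimum, every interactive protocol needs $(\frac1N+\frac1a-o(1))\frac d2\log_2k$ bits per node. With shared randomness, our method matches this trade-off up to factors that tend to one as $d\to\infty$.

## 1. Introduction

When a model is trained on many machines, accuracy is paid for with samples and with communication. We ask for the exact exchange rate between the two in the problem

$$\min_{x\in\mathbb R^d}P(x):=\frac1n\sum_{\tau=1}^nf^{(\tau)}(x)+\psi(x),\qquad f^{(\tau)}(x)=\mathbb E_{\xi\sim\mathcal D_\tau}f^{(\tau)}(x;\xi).\tag{1}$$

The losses are convex and differentiable, $\psi$ is proper, closed and convex, and $P$ is $\mu$-strongly convex with minimizer $x^*$. We write $f=\frac1n\sum_\tau f^{(\tau)}$ and

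$$\sigma_\tau^2:=\mathbb E\|\nabla f^{(\tau)}(x^*;\xi)-\nabla f^{(\tau)}(x^*)\|^2,\qquad\sigma^2:=\frac1n\sum_\tau\sigma_\tau^2 .$$

At iteration $k$, each node draws one independent sample and may broadcast. The next iterate is a function of the messages and of shared randomness, so it is the same on all nodes. We measure the error and the regret,

$$\mathrm{Err}_k:=\mathbb E[P(x^{k+1})-P(x^*)],\qquad\mathrm{Reg}_k:=\sum_{j=1}^k\mathrm{Err}_j .$$

Without compression, the benchmarks are $\frac{\sigma^2}{2\mu nk}$ and $\frac{\sigma^2}{2\mu n}\ln k$.

The nodes are divided into known groups of size $N$, and nodes in one group have the same loss and data distribution. The case $N=1$ allows arbitrary heterogeneity, and $N=n$ means identically distributed data.

### 1.1. Gradient compression

**Error compensation.** Storing the compression error and adding it to the next message goes back to [17]. For $\psi=0$, this moves the contraction parameter $\delta$ into lower order terms [18]. Qian, Dong, Richtárik and Zhang [15] combined it with proximal SGD and with RDA [21], and reduced the compression noise by subtracting a reference gradient. Their leading terms for convex composite problems depend on $\delta$. Gao et al. [7] removed this dependence for a randomly selected virtual iterate of a dual averaging method.

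The lower bounds of [10] are tight up to logarithms and apply to linear-spanning algorithms. Exact worst-case rates are known for particular error feedback methods with exact gradients [2]. These results do not identify the optimal statistical constant under compression.

**Information-theoretic limits.** Distributed estimation with limited communication has been studied up to constant factors, for one estimate made after all the data have arrived [1, 3, 4]. Exact formulas exist for tracking a Gauss–Markov process [19], and sharp data-rate thresholds are known in control [13]. Indeed, recursion (7) below is the sequential distortion–rate recursion of [19] applied to a sample mean. The work closest to our bit lower bound is on the Gaussian CEO problem [14] and its causal version [11], where separate encoders describe a hidden source. We borrow their way of splitting the communicated information and combine it with a Fisher information argument, as in [1]. This lets us treat regret and arbitrary interaction between nodes.

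### 1.2. Contributions

(i) For additive noise, known curvature and compressors that are unbiased up to scale, we find the exact minimax error for every $k$ and every compression schedule with $\delta_1=1$ (Theorem 1). A fixed $\delta$ asymptotically costs $(1-\delta)/\delta$ samples per node in total.

(ii) For general smooth losses under Assumption 3.2, with a few side bits, arbitrary contraction compressors leave the leading constant unchanged when $k\delta_k\to\infty$. If $k\delta_k\to c>1/N$ and the compressors are unbiased up to scale, the constant is multiplied by at most

$$1+\frac1{c-1/N}.\tag{2}$$

For $N=1$, this factor and the threshold $c=1$ are optimal (Theorem 3).

(iii) With $\frac{cd}2\log_2k$ bits per node, no interactive protocol has a worst-case asymptotic regret factor below (2), and logarithmic regret is impossible if $c\le1/N$ (Theorem 4). Under Assumption 3.2 and with shared randomness, error compensated RDA approaches this limit as $d$ grows (Theorem 5).

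The statements in (ii) and (iii) concern $k\to\infty$ for a fixed problem class. We do not bound the length of the transient.

## 2. Gradient Compression Methods

We allow the compressor to change over time. A random map $Q_k$ is a *contraction compressor* with parameter $\delta_k\in[0,1]$ if

$$\mathbb E\|x-Q_k(x)\|^2\le(1-\delta_k)\|x\|^2\quad\text{for all }x.\tag{3}$$

Its randomness is independent across nodes and iterations. For example, sending TopK with probability $\pi_k$, and nothing otherwise, gives $\delta_k=\pi_kK/d$. Some of our results use the following condition from [15].

**Assumption 2.1** $\mathbb E[Q_k(x)]=\delta_kx$ *for all $x$.*

It holds for RandK. It also holds for the *erasure compressor*, which returns $x$ with probability $\delta_k$ and $0$ otherwise. Together with (3), it gives $\mathbb E\|Q_k(x)-\delta_kx\|^2\le\delta_k\|x\|^2$.

With shared randomness, Assumption 2.1 can be enforced for every positively homogeneous contraction compressor $Q$ with $\delta>0$, including TopK. We use a random rotation, as in [20]. Let $Q'(x)=O^\top Q(Ox)$ with $O$ a uniformly random orthogonal matrix. By symmetry, $\mathbb EQ'(x)=sx$ and $\mathbb E\|Q'(x)\|^2=t\|x\|^2$ for constants $s,t$, and (3) gives $2s-t\ge\delta$. Then $\frac stQ'$ satisfies (3) and Assumption 2.1 with parameter $s^2/t\ge2s-t\ge\delta$.

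## 3. Error Compensated RDA

A subscript $\Gamma$ denotes a quantity common to, or averaged over, the nodes of group $\Gamma$. A quantity without a subscript is averaged over all nodes.

Algorithm 1 modifies the error compensated RDA of [15]. The reference gradient is now a prediction $G_\Gamma^{k-1}(x^k)$ made from the dual average, so it is known to every node. The auxiliary function $h^k_\Gamma$ carries the dual average from the past iterates to the new one. Two gains, $\alpha$ and $\beta$, weight the individual and the common part of a group's messages. For $N=1$ we always take $\beta=1$, and $\alpha$ has no effect.

**Algorithm 1: Error compensated RDA with a predicted reference**

*Parameters:* gains $\alpha,\beta$; convex differentiable functions $h_\Gamma^k$ and closed convex sets $X^k$, known to all nodes at iteration $k$.

*Initialization:* $x^1\in\operatorname{dom}\psi$, $e_\tau^0=0$, $\bar g_\Gamma^0=0$, $G_\Gamma^0\equiv0$.

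For $k=1,2,\dots$:

1. Each node $\tau\in\Gamma$ draws $\xi_\tau^k$ and broadcasts $y_\tau^k=Q_k(p_\tau^k)$, where
$$p_\tau^k=e_\tau^{k-1}+\nabla f^{(\tau)}(x^k;\xi_\tau^k)-G_\Gamma^{k-1}(x^k).$$
2. It sets $e_\tau^k=p_\tau^k-\beta y_\Gamma^k-\alpha(y_\tau^k-y_\Gamma^k)$.
3. For each group, all nodes compute
$$\bar g_\Gamma^k=\tfrac{k-1}k\bar g_\Gamma^{k-1}+\tfrac1k\big(\beta y_\Gamma^k+G_\Gamma^{k-1}(x^k)\big),\qquad G_\Gamma^k(x)=\bar g_\Gamma^k+\nabla h_\Gamma^k(x)-\tfrac1k\sum_{j=1}^k\nabla h_\Gamma^k(x^j).$$
4. They set
$$x^{k+1}=\arg\min_{x\in X^k}\Big\{\Big\langle\bar g^k-\tfrac1k\sum_{j=1}^k\nabla h^k(x^j),\,x\Big\rangle+\psi(x)+h^k(x)\Big\}.$$

Compressing against a learned reference is the idea of DIANA and EF21 [12, 16]. In the setting of Theorem 1, the messages amount to EF21 applied to a running mean, as in [6] with momentum weight $1/k$. With quadratic $h^k$, step 4 is related to following the approximate leader [9].

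We next record the identities behind the analysis. Let $z_\tau^k=\nabla f^{(\tau)}(x^k;\xi_\tau^k)-\nabla f^{(\tau)}(x^k)$ and $W_\tau^k=\sum_{j\le k}z_\tau^j$. Adding steps 2 and 3 gives

$$k\bar g_\Gamma^k+e_\Gamma^k=W_\Gamma^k+\sum_{j\le k}\nabla f^{(\Gamma)}(x^j).$$

The prediction error $\Delta_\Gamma^k:=G_\Gamma^k(x^{k+1})-\nabla f^{(\Gamma)}(x^{k+1})$ therefore satisfies

$$\Delta_\Gamma^k=\frac{W_\Gamma^k-e_\Gamma^k}k+r_\Gamma^k,\qquad r_\Gamma^k:=\frac1k\sum_{j\le k}\nabla(f^{(\Gamma)}-h_\Gamma^k)(x^j)-\nabla(f^{(\Gamma)}-h_\Gamma^k)(x^{k+1}),\tag{4}$$

and for $k\ge2$,

$$p_\tau^k=e_\tau^{k-1}-\Delta_\Gamma^{k-1}+z_\tau^k.\tag{5}$$

All our lower bounds use the Gaussian losses

$$f^{(\tau)}(x;\xi)=\tfrac\mu2\|x\|^2+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N\big(\theta_\Gamma,\tfrac{\sigma^2}dI\big),\quad\tau\in\Gamma,\tag{6}$$

with unknown means. The *bounded Gaussian family* consists of these problems with $\|\theta_\Gamma\|_\infty\le\sigma/\sqrt d$ and with $\psi$ the indicator of $\{\|x\|\le\sigma/\mu\}$.

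We begin with a class in which the remainder $r_\Gamma^k$ vanishes.

**Assumption 3.1** $f^{(\tau)}(x;\xi)=\varphi_\tau(x)+\langle\xi,x\rangle$, *where the convex differentiable functions $\varphi_\tau$ are known to all nodes.*

Examples are regularized least squares with known feature covariance, and regularized maximum likelihood in exponential families with bounded sufficient statistics. Define

$$V_1=1,\qquad V_k=\frac{\delta_k}k+(1-\delta_k)V_{k-1}.\tag{7}$$

**Theorem 1** *Let $N=1$ and $\delta_1=1$.*

*(i) Assume (3) and Assumptions 2.1 and 3.1. Algorithm 1 with $h_\tau^k=\varphi_\tau$ and $X^k=\mathbb R^d$ satisfies, for all $k$,*

$$\mathrm{Err}_k\le\frac{\sigma^2}{2\mu n}V_k .$$

*(ii) Consider any algorithm in which each node communicates only by passing one vector of its choice through the erasure compressor at each iteration. For every $k$, the supremum of its error $\mathrm{Err}_k$ over the problems (6) with $\psi=0$ is at least $\frac{\sigma^2}{2\mu n}V_k$.*

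The behavior of $V_k$ is easy to read off.

**Corollary 2** *(i) If $\delta_k=\delta>0$ for $k\ge2$, then $V_k=\big(k-\frac{1-\delta}\delta\big)^{-1}+O(k^{-3})$.*

*(ii) If $k\delta_k\to c\in[0,\infty]$, then $kV_k\to\Lambda(c)$, where $\Lambda(c)=1+\frac1{c-1}$ for $c>1$ and $\Lambda(c)=\infty$ for $c\le1$.*

We now turn to unknown curvature and noise that depends on $x$.

**Assumption 3.2** *The set $\operatorname{dom}\psi$ is bounded and $f$ is $\mu$-strongly convex on it. Each $f^{(\tau)}(\cdot;\xi)$ is $L$-smooth on $\mathbb R^d$. Each $\nabla f^{(\tau)}$ is differentiable at $x^*$, and $\nabla f^{(\tau)}(x^*;\xi)$ is sub-Gaussian.*

In this case $h_\Gamma^k$ and $X^k$ are obtained by a rare *calibration*, run just before step 3 at the times $k_1=1$, $k_{j+1}=2k_j^2$. In calibration $j$, a query at $x$ asks each node for its average gradient at $x$ over its first $k_j$ samples. The entries are clipped to $[-j,j]$ and rounded to multiples of $j^{-2}$. The calibration has three steps.

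- Take $j$ proximal gradient steps from $x^1$, with stepsize $\mu/L^2$ and the queried gradients. Call the result $w$.
- Query $w$ and the $d$ points obtained by adding $1/j$ to one coordinate. Form the finite-difference Hessian of each group, symmetrize it, and clip its eigenvalues to $[1/j,L+1]$. Call it $H_\Gamma^k$.
- Until the next calibration, use $h_\Gamma^k(x)=\frac12x^\top H_\Gamma^kx$ and $X^k=\{x:\|x-w\|\le1/j\}$.

Calibration uses stored samples and $d\times d$ matrices. Its total communication up to iteration $k$ is $O((\log\log k)^3)$ bits.

**Theorem 3** *In (i) and (ii), assume (3) and Assumption 3.2, and run Algorithm 1 with calibration.*

*(i) Let $N=1$ and $c:=\liminf k\delta_k\in(1,\infty]$. Then*

$$\limsup_{k\to\infty}k\,\mathrm{Err}_k\le\frac{\sigma^2}{2\mu n}\Big(1+\frac{\sqrt n}{\sqrt c-1}\Big)^2 .$$

*(ii) Let Assumption 2.1 hold and $k\delta_k\to c\in(1/N,\infty)$. With $\alpha=1-\frac1{Nc}$ and $\beta=1+\frac{N-1}{Nc}$,*

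$$\limsup_{k\to\infty}k\,\mathrm{Err}_k\le\frac{\sigma^2}{2\mu n}\Big(1+\frac1{c-1/N}\Big).$$

*(iii) Let $N=1$ and $k\delta_k\to c\in[0,\infty]$. Take any algorithm as in Theorem 1(ii), and also allow it unlimited communication at the times $k_j$. On the bounded Gaussian family,*

$$\limsup_{k\to\infty}\,k\sup_\theta\mathrm{Err}_k\ge\frac{\sigma^2}{2\mu n}\Lambda(c).$$

A fixed $\delta>0$ corresponds to $c=\infty$. Part (i) then gives the optimal leading constant for the last iterate, with full linear speedup and without Assumption 2.1. Part (ii) shows that identically distributed data allow $n$ times stronger compression before the rate $1/k$ is lost.

## 4. Communication Cost

We now drop all restrictions on the form of the messages. In a *protocol*, the shared randomness and the bits sent so far determine which node sends the next bit, or that the iteration is over. That bit may depend arbitrarily on the sender's samples so far, its private randomness and all public information. In particular, a node cannot signal for free through the timing of its messages. Let $\mathcal T_k$ be the expected number of bits sent in $k$ iterations, divided by $n$.

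**Theorem 4** *Fix $n,N,d$ and $\mu,\sigma,a>0$. Suppose that a protocol, which may depend on $k$, satisfies*

$$\mathrm{Reg}_k\le(1+a)\frac{\sigma^2}{2\mu n}\ln k$$

*on the whole bounded Gaussian family. Then, over this family,*

$$\sup_\theta\mathcal T_k\ge\Big(\frac1N+\frac1a\Big)\frac d2\log_2k-O(\log\log k).$$

*The implied constant does not depend on the protocol.*

**Theorem 5** *For every $c>1/N$ and $\epsilon>0$ there is $d_0=d_0(c,N,\epsilon)$ with the following property. Let $d\ge d_0$, let Assumption 3.2 hold, and let $\sigma>0$ be known. Algorithm 1 with calibration and the encoder of Appendix F is a protocol with*

$$\limsup_{k\to\infty}\frac{\mathcal T_k}{\log_2k}\le(1+\epsilon)\frac{cd}2,\qquad\limsup_{k\to\infty}k\,\mathrm{Err}_k\le(1+\epsilon)\frac{\sigma^2}{2\mu n}\Big(1+\frac1{c-1/N}\Big).$$

The bounded Gaussian family satisfies Assumption 3.2, and a bound on $k\,\mathrm{Err}_k$ implies the same asymptotic bound on $\mathrm{Reg}_k/\ln k$. The two theorems therefore meet at $c=\frac1N+\frac1a$. In high dimension, a regret factor of $1+a$ costs $\frac12(\frac1N+\frac1a)$ bits per coordinate and node each time the number of samples doubles. For arbitrary heterogeneous data, twice the optimal regret costs one bit, and a ten percent excess costs $5.5$ bits.

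## References

[1] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[2] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. *arXiv:2605.31594*, 2026.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[4] T. T. Cai and H. Wei. Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms. *JMLR*, 2024.

[5] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 1954.

[6] I. Fatkhullin, A. Tyurin, and P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.

[7] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich. Composite optimization with error feedback: The dual averaging approach. *arXiv:2510.03507*, 2025.

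[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[10] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. *arXiv:2305.07612*, 2023.

[11] V. Kostina and B. Hassibi. The CEO problem with inter-block memory. *IEEE Transactions on Information Theory*, 2021.

[12] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. *arXiv:1901.09269*, 2019.

[13] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 2004.

[14] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory*, 1998.

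[15] X. Qian, H. Dong, P. Richtárik, and T. Zhang. Error compensated proximal SGD and RDA. *OPT Workshop on Optimization for Machine Learning*, 2020.

[16] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[17] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

[18] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. *arXiv:1909.05350*, 2019.

[19] S. Tatikonda, A. Sahai, and S. Mitter. Stochastic linear control over a communication channel. *IEEE Transactions on Automatic Control*, 2004.

[20] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

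[21] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

# Appendix

## Appendix A. Lemmas 6, 7, 8, and 9

**Lemma 6** *For every $u\in X^k\cap\operatorname{dom}\psi$,*

$$P(x^{k+1})-P(u)\le\langle\Delta^k,u-x^{k+1}\rangle-\frac\mu2\|u-x^{k+1}\|^2\le\frac{\|\Delta^k\|^2}{2\mu}.$$

The next lemma is a variant of Chung's lemma [5].

**Lemma 7** *Let $\lambda>-1$ and $q\ge0$, and let $Z_k\ge1$ be nondecreasing. If $0\le t_k\le(1-\frac\lambda k)t_{k-1}+q+o(Z_k)$, then $\frac{t_k}k\le\frac q{1+\lambda}+o(Z_k)$.*

**Lemma 8** *Under Assumption 3.2, calibration uses $O((\log\log k)^3)$ bits up to iteration $k$, and the center $w$ of $X^k$ always satisfies $P(w)-P(x^*)=O(k)$. Moreover, there are numbers $\eta_k\downarrow0$ and events $\mathcal E_k$ of probability $1-O(k^{-4})$ on which*

$$x^*\in X^k\subseteq\{x:\|x-x^*\|\le\eta_k\},\qquad\|H_\Gamma^k-\nabla^2f^{(\Gamma)}(x^*)\|\le\eta_k\ \text{ for all }\Gamma.$$

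For the last lemma, $U$ is either a group or the set of all nodes, and a subscript $U$ denotes an average over $U$. Put

$$A_k^U=\mathbb E\|e_U^k\|^2,\qquad C_k^U=\mathbb E\langle e_U^k,W_U^k\rangle,\qquad s_U=\frac1{|U|^2}\sum_{\tau\in U}\sigma_\tau^2,$$

$$T_k=\frac1n\sum_\tau\mathbb E\|e_\tau^k\|^2,\qquad Z_k=1+\max_{i\le k}\Big(\frac{T_i}i+i\,\mathbb E\|x^{i+1}-x^*\|^2\Big).$$

**Lemma 9** *Run Algorithm 1 with calibration under Assumption 3.2. Suppose that $y_\tau^k$ is square integrable whenever $p_\tau^k$ is.*

*(i) We have $\mathbb E\|z_\tau^k\|^2\to\sigma_\tau^2$, $\ \mathbb E\|W_U^k\|^2=(s_U+o(1))k$, and $k\,\mathbb E\|r_U^k\|^2=o(Z_k)$.*

*(ii) We have*

$$\mathbb E\|p_U^k\|^2=\big(1+\tfrac2k\big)A_{k-1}^U-\tfrac2kC_{k-1}^U+s_U+o(Z_k),\tag{8}$$

$$\mathbb E\langle p_U^k,W_U^k\rangle=\big(1+\tfrac1k\big)C_{k-1}^U+o(Z_k),\tag{9}$$

$$\frac1n\sum_\tau\mathbb E\|p_\tau^k\|^2=T_{k-1}+O(Z_k).\tag{10}$$

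*(iii) If $T_k/k\le O(1)+o(Z_k)$, then $Z_k$ is bounded and*

$$k\,\mathrm{Err}_k\le\frac{\mathbb E\|W^k-e^k\|^2}{2\mu k}+o(1).$$

## Appendix B. Proofs of Lemmas 6, 7, 8, and 9

### B.1. Proof of Lemma 6

The smooth part of the objective in step 4 has gradient $G^k(x^{k+1})=\nabla f(x^{k+1})+\Delta^k$ at $x^{k+1}$. By the first order optimality condition, $x^{k+1}$ also minimizes $P+\langle\Delta^k,\cdot\rangle$ over $X^k$. This function is $\mu$-strongly convex, which gives the first inequality. The second is Young's inequality.

### B.2. Proof of Lemma 7

The sequence $t_k'=t_k-\frac{qk}{1+\lambda}$ satisfies $t_k'\le(1-\frac\lambda k)t_{k-1}'+\epsilon_kZ_k$ with $0\le\epsilon_k\to0$. Unroll this from a fixed index larger than $|\lambda|$, using $\prod_{i=j+1}^k(1-\frac\lambda i)=O((j/k)^\lambda)$. We get

$$t_k'\le O(k^{-\lambda})+O(Z_k)\sum_{j\le k}\epsilon_j(j/k)^\lambda=o(kZ_k),$$

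because $\lambda>-1$.

### B.3. Proof of Lemma 8

Calibration $j$ makes $j+d+1$ queries, each costing $O(d\log(j+1))$ bits per node. There are $O(\log\log k)$ calibrations up to iteration $k$, which gives the bit count.

Let $\gamma=\mu/L^2$. The last step has the form $w=\operatorname{prox}_{\gamma\psi}(w'-\gamma g)$ with $w'\in\operatorname{dom}\psi$ and $\|g\|\le j\sqrt d$. Hence $\gamma\psi(w)\le\gamma\psi(x^*)+\frac12\|x^*-w'+\gamma g\|^2$. Since $f$ is bounded on $\operatorname{dom}\psi$, we get $P(w)-P(x^*)=O(j^2)=O(k)$.

Let $K$ be the set of points within distance one of $\operatorname{dom}\psi$. By smoothness, the gradient noise is uniformly sub-Gaussian on $K$. Take a $j^{-2}$-net of $K$ with $O(j^{2d})$ points. All empirical gradients on the net have error at most $j^{-2}$, except with probability

$$O(j^{2d})\exp(-\Omega(k_j/j^4))=O(k_{j+1}^{-4}).$$

Both the empirical and the true gradients are $L$-Lipschitz. So, on this event and for large $j$, every query in $K$ is answered with error $O(j^{-2})$.

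The exact proximal gradient map has fixed point $x^*$ and contracts $\operatorname{dom}\psi$ by the factor $\sqrt{1-\mu^2/L^2}$. Thus $\|w-x^*\|=O(j^{-2})$. For large $j$, it follows that $X^k$ contains $x^*$ and lies within distance $2/j$ of it.

Since $\nabla f^{(\Gamma)}$ is differentiable at $x^*$, the finite-difference matrix is within a deterministic $o(1)$ of $\nabla^2f^{(\Gamma)}(x^*)$. That Hessian is symmetric with spectrum in $[0,L]$, so symmetrizing and clipping preserve this property. The finitely many small $j$ are absorbed in the constant of $O(k^{-4})$.

### B.4. Proof of Lemma 9

The iterates and the matrices $H_\Gamma^k$ are bounded. Hence $r_\Gamma^k$ is bounded and $z_\tau^k$ has a bounded second moment. By (4), (5) and induction, every $Z_k$ is finite.

(i) Since $x^k\in X^{k-1}$, Lemma 8 gives $x^k\to x^*$ in $L^2$. Smoothness then gives $\mathbb E\|z_\tau^k\|^2\to\sigma_\tau^2$. The $z_\tau^k$ are martingale differences and are conditionally independent across nodes. This proves the claim about $W_U^k$.

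Define

$$\rho_k(x)=\|\nabla f^{(\Gamma)}(x)-\nabla f^{(\Gamma)}(x^*)-H_\Gamma^k(x-x^*)\|.$$

For $2\le i\le k+1$, on $\mathcal E_{i-1}\cap\mathcal E_k$ we have $\rho_k(x^i)\le(\omega(\eta_{i-1})+\eta_{i-1})\|x^i-x^*\|$. Here $\omega(t)\to0$ as $t\to0$, by differentiability at $x^*$. The complementary event has probability $O(i^{-4})$, and $\rho_k$ is bounded. Hence there are $\epsilon_i\to0$, independent of $k$, such that

$$\|\rho_k(x^i)\|_{L^2}\le\epsilon_i\sqrt{Z_k/i}\qquad(1\le i\le k+1).$$

By (4), $\|r_\Gamma^k\|\le\rho_k(x^{k+1})+\frac1k\sum_{i\le k}\rho_k(x^i)$. Minkowski's inequality now gives $\|r_U^k\|_{L^2}=o(\sqrt{Z_k/k})$.

(ii) We have $\|e_\tau^k\|_{L^2}=O(\sqrt{kZ_k})$. By (4) and (i), $\|\Delta_U^k\|_{L^2}=O(\sqrt{Z_k/k})$. In particular, $A_k^U$ and $C_k^U$ are $O(kZ_k)$. In (5), the term $z_\tau^k$ is orthogonal to everything determined before iteration $k$. This gives (10), as well as

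$$\mathbb E\|p_U^k\|^2=A_{k-1}^U-2\mathbb E\langle e_U^{k-1},\Delta_U^{k-1}\rangle+s_U+o(Z_k),$$

$$\mathbb E\langle p_U^k,W_U^k\rangle=C_{k-1}^U-\mathbb E\langle W_U^{k-1},\Delta_U^{k-1}\rangle+s_U+o(1).$$

By (4) and (i),

$$\mathbb E\langle e_U^{k-1},\Delta_U^{k-1}\rangle=\frac{C_{k-1}^U-A_{k-1}^U}k+o(Z_k),\qquad\mathbb E\langle W_U^{k-1},\Delta_U^{k-1}\rangle=s_U-\frac{C_{k-1}^U}k+o(Z_k).$$

Substituting proves (8) and (9).

(iii) On $\mathcal E_k$, Lemma 6 with $u=x^*$ gives $\|x^{k+1}-x^*\|\le2\|\Delta^k\|/\mu$. By (4) and (i),

$$k\,\mathbb E\|x^{k+1}-x^*\|^2\le O(1+T_k/k)+o(Z_k).$$

So for large $i$, the $i$-th term in the definition of $Z_k$ is at most $O(1)+Z_i/2$. Therefore $Z_k\le O(1)+Z_k/2$, and $Z_k$ is bounded.

Now apply Lemma 6 with $u=x^*$ on $\mathcal E_k$ and with $u=w$ otherwise. By Lemma 8,

$$\mathrm{Err}_k\le\frac{\mathbb E\|\Delta^k\|^2}{2\mu}+O(k^{-3}).$$

The claim follows from (4), since $k\,\mathbb E\|r^k\|^2\to0$.

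## Appendix C. Proofs of Theorem 1 and Corollary 2

**Theorem 1(i).** Here $r_\tau^k=0$, and the $z_\tau^k$ are i.i.d. over $k$ with variance $\sigma_\tau^2$. Also $e_\tau^1=0$, because $\delta_1=1$. By (4) and (5),

$$p_\tau^k=\frac k{k-1}e_\tau^{k-1}-\frac{W_\tau^{k-1}}{k-1}+z_\tau^k .$$

Given the past and the current samples, $e_\tau^k$ has mean $(1-\delta_k)p_\tau^k$. Hence $\mathbb Ee_\tau^k=0$ by induction. Moreover,

$$\mathbb E\langle e_\tau^k,W_\tau^k\rangle=(1-\delta_k)\Big(\frac k{k-1}\mathbb E\langle e_\tau^{k-1},W_\tau^{k-1}\rangle-\sigma_\tau^2+\sigma_\tau^2\Big),$$

so this inner product is zero for all $k$. Thus the compression error is orthogonal to the statistical error. By (3),

$$\frac{\mathbb E\|e_\tau^k\|^2}{k^2}\le(1-\delta_k)\Big(\frac{\mathbb E\|e_\tau^{k-1}\|^2}{(k-1)^2}+\frac{\sigma_\tau^2}{k(k-1)}\Big).$$

The sequence $\sigma_\tau^2(V_k-\frac1k)$ satisfies this recursion with equality. It follows that

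$$\mathbb E\|\Delta_\tau^k\|^2=\frac{\sigma_\tau^2}k+\frac{\mathbb E\|e_\tau^k\|^2}{k^2}\le\sigma_\tau^2V_k .$$

The vectors $\Delta_\tau^k$ are centered, and each depends only on the samples and compression randomness of its own node. So $\mathbb E\|\Delta^k\|^2\le\sigma^2V_k/n$, and Lemma 6 completes the proof.

**Theorem 1(ii).** Let $J_\tau\le k$ be the last iteration at which the message of node $\tau$ was not erased. Conditioning on iteration $k$ shows that $\mathbb E[1/J_\tau]$ obeys (7), so it equals $V_k$.

Fix the erasure pattern and the algorithm's randomness. By induction on time, all messages are functions of the first $J_\tau$ samples of each node $\tau$. Give the $\theta_\tau$ independent $\mathcal N(0,s^2I)$ priors, and let $\bar\theta$ be their average. Given those samples, the Bayes mean squared error for $\bar\theta$ is

$$\frac1{n^2}\sum_\tau\frac d{s^{-2}+J_\tau d/\sigma^2}.$$

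Its expectation tends to $\sigma^2V_k/n$ as $s\to\infty$. The claim follows from

$$P(x)-P(x^*)=\frac{\|\mu x+\bar\theta\|^2}{2\mu}.\tag{11}$$

**Corollary 2.** For constant $\delta$,

$$V_k-\frac1k=\sum_{j=2}^k\frac{(1-\delta)^{k-j+1}}{j(j-1)}=\frac{1-\delta}{\delta k^2}+O(k^{-3}),$$

which proves (i). If $k\delta_k\to c$, then for $0<u<1$,

$$\mathbb P(J_\tau\le uk)=\prod_{uk<i\le k}(1-\delta_i)\to u^c.\tag{12}$$

Fatou's lemma gives $\liminf kV_k\ge\Lambda(c)$.

For $1<c<\infty$ and any $\lambda\in(-1,c-2)$, the sequence $t_k=k^2V_k$ satisfies $t_k\le(1-\frac\lambda k)t_{k-1}+c+o(1)$. Apply Lemma 7 and let $\lambda\uparrow c-2$ to get $\limsup kV_k\le c/(c-1)$. The case $c=\infty$ follows because $V_k$ is nonincreasing in each $\delta_i$.

## Appendix D. Proof of Theorem 3

**(i)** By decreasing $c$ and passing to the limit at the end, we may assume that $1<c<\infty$ and $\delta_k\ge c/k$ for large $k$. Take $U=\{\tau\}$ and $t=\sqrt c-1$. Young's inequality gives

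$$2|C_{k-1}^U|\le tA_{k-1}^U+\frac1t\mathbb E\|W_\tau^{k-1}\|^2 .$$

From (3) and (8), we obtain

$$A_k^U\le\Big(1-\frac{c-2-t}k\Big)A_{k-1}^U+\Big(1+\frac1t\Big)\sigma_\tau^2+o(Z_k).$$

Here $c-1-t=\sqrt c(\sqrt c-1)>0$. Lemma 7, averaged over the nodes, gives

$$\frac{T_k}k\le\frac{\sigma^2}{(\sqrt c-1)^2}+o(Z_k).$$

So Lemma 9(iii) applies. The result follows from $\|W^k-e^k\|_{L^2}\le\|W^k\|_{L^2}+\sqrt{T_k}$.

**(ii)** We prove a slightly more general statement, which is needed for Theorem 5. Let $\zeta_\tau^k=y_\tau^k-\delta_kp_\tau^k$. We use only that, given the past and the current samples, these vectors are independent and centered, with

$$\mathbb E\big[\|\zeta_\tau^k\|^2\mid\text{past and current samples}\big]\le\delta_k\big(\|p_\tau^k\|^2+\nu k\big)\tag{13}$$

for some $\nu\ge0$. Under (3) and Assumption 2.1 this holds with $\nu=0$.

Put $c'=c-1/N$, so that $\alpha c=c'$ and $\beta c=1+c'$. Let $\Xi_k=\frac1n\sum_\tau\mathbb E\|\zeta_\tau^k\|^2$. By (10) and (13),

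$$\Xi_k\le\frac{cT_{k-1}}k+c\nu+o(Z_k).\tag{14}$$

*Averages.* Step 2 gives $e_U^k=(1-\beta\delta_k)p_U^k-\beta\zeta_U^k$. By (9),

$$|C_k^U|\le\Big(1-\frac{c'}k\Big)|C_{k-1}^U|+o(Z_k).$$

Lemma 7 shows that $C_k^U=o(kZ_k)$. Then (8) gives

$$A_k^U=\Big(1-\frac{2c'}k\Big)A_{k-1}^U+s_U+\beta^2\mathbb E\|\zeta_U^k\|^2+o(Z_k).\tag{15}$$

*Deviations within groups.* By step 2 and (5),

$$e_\tau^k-e_\Gamma^k=(1-\alpha\delta_k)\big(e_\tau^{k-1}-e_\Gamma^{k-1}+z_\tau^k-z_\Gamma^k\big)-\alpha(\zeta_\tau^k-\zeta_\Gamma^k).$$

Hence $B_k=\frac1n\sum_\Gamma\sum_{\tau\in\Gamma}\mathbb E\|e_\tau^k-e_\Gamma^k\|^2$ satisfies

$$B_k=\Big(1-\frac{2c'}k\Big)B_{k-1}+\Big(1-\frac1N\Big)(\sigma^2+\alpha^2\Xi_k)+o(Z_k).\tag{16}$$

*Closing the recursion.* The choice of gains makes the decay rates in (15) and (16) equal. Also, $T_k$ equals $B_k$ plus the average of $A_k^\Gamma$ over the groups. With $\kappa=\frac{\beta^2}N+\alpha^2(1-\frac1N)$, equations (14)–(16) give

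$$T_k\le\Big(1-\frac{2c'-c\kappa}k\Big)T_{k-1}+\sigma^2+c\kappa\nu+o(Z_k).$$

Since $c\kappa=\big(c'^2+\frac{1+2c'}N\big)/c$, we have

$$1+2c'-c\kappa=\frac{c'(1+c')}c=\beta c'>0.$$

By Lemmas 7 and 9(iii), $Z_k$ is bounded and

$$\limsup\frac{T_k}k\le\bar T:=\frac{\sigma^2+c\kappa\nu}{\beta c'}.\tag{17}$$

Now take $U$ to be the set of all nodes in (15). Then $s_U=\sigma^2/n$ and $\mathbb E\|\zeta_U^k\|^2=\Xi_k/n$. By (14), (17) and Lemma 7,

$$\limsup\frac{\mathbb E\|e^k\|^2}k\le\frac{\sigma^2+\beta^2c(\bar T+\nu)}{n(1+2c')}=\frac{\sigma^2}{nc'}+\frac{K_0\nu}n,$$

where $K_0$ depends only on $c$ and $N$. Since $\mathbb E\langle e^k,W^k\rangle=o(k)$, Lemma 9(iii) yields

$$\limsup k\,\mathrm{Err}_k\le\frac1{2\mu n}\Big(\sigma^2+\frac{\sigma^2}{c'}+K_0\nu\Big).\tag{18}$$

Setting $\nu=0$ proves (ii).

**(iii)** Rescale so that $\sigma^2=d$. Give the coordinates of the $\theta_\tau$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

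Take $k=k_{j+1}-1$, and define $J_\tau$ as in Appendix C, with $J_\tau=0$ if all messages were erased. The messages depend only on the first $J_\tau'=\max(J_\tau,k_j)$ samples of each node. Given those samples, the $\theta_\tau$ are independent. By the van Trees inequality [8], the Bayes mean squared error for $\theta_\tau$ from $J$ samples is at least $d/(J+\pi^2)$. So (11) gives

$$\sup_\theta\mathrm{Err}_k\ge\frac d{2\mu n}\,\mathbb E\frac1{J_1'+\pi^2}.$$

Since $k_j/k\to0$, the claim follows from (12) and Fatou's lemma.

## Appendix E. Proof of Theorem 4

Rescale so that $\sigma^2=d$. Give the coordinates of the $\theta_\Gamma$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, and let $\varrho$ be the resulting density of one $\theta_\Gamma$. Write $\theta_\tau=\theta_\Gamma$ for $\tau\in\Gamma$, and let $\bar\theta$ be the average.

Let $\Pi_j$ be the transcript after iteration $j$. Let $S_\tau^j=\sum_{i\le j}\xi_\tau^i$, and let $S^j,\xi^j,\theta\in\mathbb R^{nd}$ be the stacked vectors. All entropies and conditional expectations are also conditioned on the shared randomness. We write $\mathsf H$ and $\mathsf h$ for discrete and differential entropy, in nats.

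We may assume that $\sup_\theta\mathcal T_k<\infty$. The possible transcripts form a prefix-free set, so

$$n\ln2\cdot\sup_\theta\mathcal T_k\ge\mathsf H(\Pi_k)=I(\theta;\Pi_k)+\mathsf H(\Pi_k\mid\theta).\tag{19}$$

The first term will give $1/N$ and the second will give $1/a$. Set $\hat\theta_j=-\mu x^{j+1}$ and $R_j=\mathbb E\|\hat\theta_j-\bar\theta\|^2$. By (11) and the hypothesis,

$$\sum_{j\le k}R_j\le(1+a)\frac dn\ln k.\tag{20}$$

The private inputs that produce a given transcript form a product set over the nodes. This has two consequences. Given $(\theta,\Pi_j)$, the $S_\tau^j$ are independent. Given $\Pi_j$, the $\theta_\Gamma$ are independent.

**Step 1: learning the means.** By (20), some $j\le k$ has $R_j=O(\ln k/k)$. So the expected posterior variance of $\bar\theta$ given $\Pi_k$ is $O(\ln k/k)$. By posterior independence, the same holds for each $\theta_\Gamma$. There are $nd/N$ free coordinates, and Gaussians maximize entropy for a given variance. Hence

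$$I(\theta;\Pi_k)\ge\frac{nd}{2N}\ln k-O(\ln\ln k).\tag{21}$$

**Step 2: an accurate estimate reveals the sample sums.** Define

$$M_j=\frac1{nd}\mathbb E\big\|S^j-\mathbb E[S^j\mid\theta,\Pi_j]\big\|^2,\qquad\Psi_j=\sum_\Gamma\nabla\ln\varrho(\theta_\Gamma)+\sum_\tau(S_\tau^j-j\theta_\tau).$$

The vector $\Psi_j$ is the score for a common shift of all the means. Integration by parts in $\theta$ gives $\mathbb E\langle\hat\theta_j-\bar\theta,\Psi_j\rangle=d$. Also, $\mathbb E\|\Psi_j\|^2=ndj'$, where $j':=j+\pi^2/N$.

By conditional independence of the $S_\tau^j$,

$$\mathbb E\big\|\mathbb E[\Psi_j\mid\theta,\Pi_j]\big\|^2=nd(j'-M_j).$$

The vector $\hat\theta_j-\bar\theta$ is a function of $(\theta,\Pi_j)$. So the Cauchy–Schwarz inequality gives $d^2\le R_j\,nd(j'-M_j)$. Define $a_j$ by $R_j=\frac{d(1+a_j)}{nj'}$. Then

$$a_j\ge0,\qquad M_j\le\frac{j'a_j}{1+a_j},\qquad\sum_{j\le k}\frac{a_j}{j'}\le a\ln k+O(1),\tag{22}$$

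where the last inequality is (20).

**Step 3: revealing the sums costs entropy.** Let $\mathsf h_j=\mathsf h(S^j\mid\theta,\Pi_j)$ and $\mathsf h_j^-=\mathsf h(S^j\mid\theta,\Pi_{j-1})$. These are finite because $\mathsf H(\Pi_k)<\infty$. In particular, $M_j>0$ and $a_j>0$. The messages of iteration $j$ satisfy

$$\mathsf H(\Pi_j\mid\theta,\Pi_{j-1})\ge\mathsf h_j^--\mathsf h_j.\tag{23}$$

Given $\theta$, the fresh sample $\xi^{j+1}$ is independent of $(S^j,\Pi_j)$. Hence

$$\mathsf h_{j+1}^--\mathsf h_j=I(\xi^{j+1};S^{j+1}\mid\theta,\Pi_j).$$

Estimate the standard Gaussian vector $\xi^{j+1}-\theta$ by

$$\frac{S^{j+1}-\theta-\mathbb E[S^j\mid\theta,\Pi_j]}{1+M_j}.$$

The mean squared error per coordinate is $M_j/(1+M_j)$. The Gaussian entropy bound therefore gives

$$\mathsf h_{j+1}^--\mathsf h_j\ge\frac{nd}2\ln\Big(1+\frac1{M_j}\Big).\tag{24}$$

Sum (23) over $j\le k$. Using (24), $\mathsf h_1^-=\frac{nd}2\ln(2\pi e)$ and $\mathsf h_k\le\frac{nd}2\ln(2\pi ek)$, we get

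$$\mathsf H(\Pi_k\mid\theta)\ge\frac{nd}2\Big[\sum_{j<k}\ln\Big(1+\frac1{M_j}\Big)-\ln k\Big].\tag{25}$$

**Step 4: summation.** Put $u_j=j'+1$. By (22),

$$1+\frac1{M_j}\ge\Big(1+\frac1{j'}\Big)\Big(1+\frac1{u_ja_j}\Big).$$

The logarithms of the first factors sum to $\ln k-O(1)$. For the second factors, the function $t\mapsto\ln(1+\frac1{u_jt})$ is convex. Its tangent at $t=a$, together with $\ln(1+\frac1x)\ge\frac1{x+1}$, gives

$$\ln\Big(1+\frac1{u_ja_j}\Big)\ge\frac2{u_ja+1}-\frac{a_j}{a^2u_j}.$$

By (22), the sum of the right-hand sides over $j<k$ is at least $\frac2a\ln k-\frac1a\ln k-O(1)$. Thus (25) gives

$$\mathsf H(\Pi_k\mid\theta)\ge\frac{nd}{2a}\ln k-O(1).$$

Combining this with (19) and (21) proves the theorem.

## Appendix F. Proof of Theorem 5

Use the gains of Theorem 3(ii), and let $\nu=\epsilon\sigma^2/K_0$ with $K_0$ from (18). For an integer $b\ge1$, let $m_b$ and $v_b$ be the first and second moments of the maximum of $2^b$ independent standard normal variables. Set

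$$\delta_*=\frac{m_b^2}{d-1+v_b},\qquad\pi_k=\min\Big\{1,\frac c{k\delta_*}\Big\},\qquad\delta_k=\pi_k\delta_*.$$

Then $\delta_k=c/k$ for large $k$.

**The encoder.** To encode $p$ at iteration $k$, a node uses fresh randomness as follows. A shared coin tells it to stay silent with probability $1-\pi_k$, in which case $y=0$. Otherwise it sends two items.

- It sends, in $b$ bits, the index of the vector $g$ that maximizes $\langle g,p\rangle$ among $2^b$ shared standard Gaussian vectors.
- It rounds $\|p\|$ randomly and without bias to an adjacent multiple $\hat p$ of $\sqrt{\nu k}$, and sends $\hat p/\sqrt{\nu k}$ in unary.

The decoded message is $y=\frac{m_b}{d-1+v_b}\,\hat p\,g$.

**Accuracy.** If $p=0$, then $y=0$. Otherwise, $\mathbb Eg=m_bp/\|p\|$ and $\mathbb E\|g\|^2=d-1+v_b$. Therefore

$$\mathbb Ey=\delta_kp,\qquad\mathbb E\|y\|^2=\delta_k\mathbb E\hat p^2\le\delta_k(\|p\|^2+\nu k).$$

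So (13) holds, and (18) gives the stated error bound.

**Cost.** The unary part has expected length $1+\mathbb E\|p_\tau^k\|/\sqrt{\nu k}$. By (10) and (17), for large $k$ its average over the nodes is at most $\ell:=2+\sqrt{\bar T/\nu}$. This number depends only on $c$, $N$ and $\epsilon$. The expected number of bits per node at iteration $k$ is then at most

$$\frac ck\cdot\frac{(d-1+v_b)(b+\ell)}{m_b^2}.$$

Since $m_b^2\sim2b\ln2$ as $b\to\infty$, we can choose $b$ with

$$\frac{b+\ell}{m_b^2}\le\frac{\sqrt{1+\epsilon}}{2\ln2}.$$

Then choose $d_0$ so that $d-1+v_b\le\sqrt{1+\epsilon}\,d$ for all $d\ge d_0$. Summing over the iterations and adding the calibration cost from Lemma 8, we obtain

$$\mathcal T_k\le(1+\epsilon)\frac{cd}2\log_2k+O\big((\log\log k)^3\big).\qquad\blacksquare$$
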